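\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{array,booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\clconv}{\operatorname{cl\,conv}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of the Single-Crossing Theorem for Fast--Slow Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fast signal also drives the flow that carries a slow molecular signal, resources spent on the first can benefit both. Varshney characterized this effect for distinguishable tokens that undergo one-dimensional drift diffusion and are erased at a deadline, assuming that the fast capacity and the nonnegative drift are strictly increasing concave functions of the fast resource, and that the drift is smooth. The streams then pass from complementarity to competition at most once, an initial elasticity decides whether they do, and the competitive branch is the Pareto boundary of the capacity region. We give a simpler proof of the whole theorem. The two terms of the arrival probability are, up to a common factor, one Laplace integral evaluated at opposite arguments. Their ratio therefore increases with the drift, which is the required log-concavity. The allocation statements follow from monotonicity of two products. No Gaussian tail inequality or second-derivative estimate is needed. The same representation gives the dependence on the deadline, including the critical deadline for positive baseline drift and sufficiently strong coupling.
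\end{abstract}

\section{Introduction}
\label{sec:intro}
Two information streams that draw on one budget usually compete for it. An exception arises when the mechanism behind one stream also transports the other, as when a pressure change in a wounded plant sets chemical messengers in motion \cite{bacheva}. Varshney \cite{varshney} modeled this situation by a fast channel whose resource share sets the drift of a slow molecular channel. His main result \cite[Thm.~3]{varshney} concerns a deadline-erasure slow channel with an increasing concave transport law. It states that the slow rate has a single peak as the fast share grows, determines when the peak is interior, and shows that time sharing cannot improve on the allocations beyond it.

First-passage models of molecular channels, with drift \cite{srinivas} or with a finite particle lifetime \cite{farsad}, are well established. What the theorem needs from them is that the probability $Q$ of timely arrival is log-concave in the P\'eclet number $p$. The proof in \cite{varshney}, which is the only earlier one we know, expands $QQ_{pp}-Q_p^2$ and finds its sign from a Gaussian tail bound. It then differentiates an elasticity, estimates the second derivative of the slow rate, and computes the curvature of the rate curve. The role of the deadline is treated by a separate study of the conditional mean arrival time.

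Our starting point is the identity
\begin{equation}
 \frac{Q}{Q_p}
 =1+\frac{\int_0^\infty e^{px}\,e^{-(x+x^2)/\theta}\,\dd x}
         {\int_0^\infty e^{-px}\,e^{-(x+x^2)/\theta}\,\dd x},
 \label{eq:intro}
\end{equation}
in which $\theta$ is the normalized deadline. As $p$ grows, the upper integral increases and the lower one decreases. Thus $Q_p/Q$ decreases from the value $1/2$ at $p=0$, and there is nothing left to estimate.

The ingredients have precedents. The formula for $Q_p$ and the elasticity form of the marginal slow rate come from \cite{varshney}, and we rederive them. That paper also compares the two terms of $Q$ through the Gaussian Mills ratio, but uses the comparison only for the bound $Q_p/Q\le1/2$. The integrals in \eqref{eq:intro} are rescalings of the classical Laplace form of that ratio; see \cite{baricz,gasull} for background. A similar factorization, with a difference in place of a sum, is used for the Black option price in \cite{jaeckel}. Deducing concavity from a factored first derivative is a device from pricing theory, used by Lariviere and Porteus \cite{lariviere}. Our contribution is to show that the Mills-ratio comparison already contains the log-concavity, and to obtain the rest of the theorem by monotonicity and convexity alone.

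The argument has three steps. First, we derive \eqref{eq:intro} and read off the reliability properties of \cite[Thm.~2]{varshney}. Second, we prove the allocation theorem. Third, we recover its consequences for coupling strength and deadline \cite[Cor.~1, Thm.~4]{varshney}. Apart from elementary analysis, the only outside fact used is the classical formula for the first-passage distribution.

\section{The Fast--Slow Model}
We recall the model of \cite{varshney} in its original notation.

\subsection{Resource split and rate region}
Of a budget $\Gamma>0$ per signaling episode, a share $a\in[0,\Gamma]$ goes to the fast stream and $\Gamma-a$ to the slow stream. The fast rate is a capacity--cost function $F(a)=C_f(a)$. Throughout, $F$ is continuous, strictly increasing, and concave, with $F(0)=0$. It need not be differentiable.

Write $S_\theta(a)$ for the slow rate, specified in \eqref{eq:S} below. The messages are routed separately, and the split may vary on a schedule that does not depend on them. A fixed split and time sharing give, respectively, the regions
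\begin{align}
 \Rcal(a)&=[0,F(a)]\times[0,S_\theta(a)],\\
 \Ccal&=\clconv\Bigl(\,\bigcup_{0\le a\le\Gamma}\Rcal(a)\Bigr).
 \label{eq:region}
\end{align}
The theorem concerns the geometry of $\Ccal$, so we take \eqref{eq:region} as its definition. The \emph{Pareto boundary} is the set of points of $\Ccal$ that are maximal in the coordinatewise order.

\subsection{Transport law}
The fast share determines the P\'eclet number $p(a)$ of the slow channel. We assume that $p$ is continuously differentiable on $[0,\Gamma]$ and that
\begin{equation}
 p(0)\ge0,\qquad p'>0,\qquad p'\text{ is nonincreasing}.
 \label{eq:law}
\end{equation}
This includes the laws with $p'>0$ and $p''\le0$ considered in \cite{varshney}.

\section{Drift Diffusion with a Deadline}
We now specify the slow channel and state the results.

\subsection{First passage and a pair of Laplace integrals}
A molecule has position $vt+\sqrt{2D}\,W_t$ at time $t$, where $W$ is standard Brownian motion, $v\ge0$, and $D>0$. It is absorbed at $L>0$. For a deadline $T>0$, put $\theta=DT/L^2$ and $p=vL/D$. The probability of absorption by time $T$ is the inverse-Gaussian distribution function \cite{shuster,srinivas}
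\begin{gather}
 Q(\theta,p)=\Phi(A)+e^p\Phi(B),
 \label{eq:Q}\\
 A=\frac{p\theta-1}{\sqrt{2\theta}},\qquad
 B=-\frac{p\theta+1}{\sqrt{2\theta}}.
\end{gather}
Here $\Phi$ is the standard normal distribution function, and $\phi=\Phi'$. Subscripts on $Q$ denote partial derivatives. The transport sensitivity is
\begin{equation}
 \ell_\theta(p)=\partial_p\log Q(\theta,p)=Q_p/Q.
\end{equation}

Introduce the two positive integrals
\begin{equation}
 I_\pm(\theta,p)=\int_0^\infty e^{\pm px}\,e^{-(x+x^2)/\theta}\,\dd x.
 \label{eq:I}
\end{equation}
Because of the Gaussian factor, they converge and may be differentiated under the integral sign.

\begin{proposition}[Laplace representation]
\label{prop:laplace}
For $\theta>0$ and $p\ge0$, we have $Q_p=e^p\Phi(B)$ and
\begin{align}
 Q/Q_p&=1+I_+/I_-,
 \label{eq:ratiop}\\
 Q/Q_\theta&=2\theta\,(I_++I_-).
 \label{eq:ratiotheta}
\end{align}
\end{proposition}
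\begin{IEEEproof}
Put $\sigma=\sqrt{2/\theta}$ and $K=\sigma\phi(A)$. Since $B^2-A^2=2p$, we have $e^p\phi(B)=\phi(A)$. Since $A+B=-\sigma$, the differential of \eqref{eq:Q} is
\begin{align}
 \dd Q&=e^p\Phi(B)\,\dd p+\phi(A)\,\dd(A+B)\nonumber\\
      &=e^p\Phi(B)\,\dd p+\frac{K}{2\theta}\,\dd\theta.
\end{align}
For any real $z$,
\begin{equation*}
 \Phi(z)=\sigma\!\int_0^\infty\!\phi(z-\sigma x)\,\dd x
 =\sigma\phi(z)\!\int_0^\infty\! e^{\sigma zx-x^2/\theta}\,\dd x.
\end{equation*}
As $\sigma A=p-1/\theta$ and $\sigma B=-p-1/\theta$, this gives $\Phi(A)=KI_+$ and $e^p\Phi(B)=KI_-$. Hence
\begin{equation*}
 Q=K(I_++I_-),\qquad Q_p=KI_-,\qquad Q_\theta=K/(2\theta),
\end{equation*}
and $K$ cancels in both quotients.
\end{IEEEproof}

The reliability theorem of \cite{varshney} can be read from these two quotients.

\begin{theorem}[Deadline reliability]
\label{thm:reliability}
Let $\theta>0$ and $p\ge0$. Then:
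\begin{enumerate}
\item $Q_p=e^p\Phi(B)>0$;
\item $0<\ell_\theta(p)\le\frac12$, and the upper bound is attained exactly at $p=0$;
\item $\partial_p\ell_\theta(p)<0$, so $Q$ is strictly log-concave in $p$;
\item if $p>0$, then $\partial_\theta\ell_\theta(p)<0$, and $\ell_\theta(p)$ tends to $\frac12$ as $\theta\downarrow0$ and to $0$ as $\theta\to\infty$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:reliability}.
\end{IEEEproof}

Part 4 and identity \eqref{eq:ratiotheta} are not needed for the main theorem. They enter only when the deadline is varied in Sec.~\ref{sec:deadline}.

\subsection{Allocation for the deadline-erasure channel}
The slow stream sends $\Gamma-a$ distinguishable tokens per episode, each labeled with one of $M\ge2$ symbols. A late token counts as an erasure. With $\beta=\log_2M$, the slow rate is
\begin{equation}
 S_\theta(a)=\beta(\Gamma-a)\,Q(\theta,p(a)).
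 \label{eq:S}
\end{equation}
By the product rule,
\begin{equation}
 -S_\theta'(a)=\beta\,Q(\theta,p(a))\,\bigl[1-\Ecal_\theta(a)\bigr],
 \label{eq:Sprime}
\end{equation}
where
\begin{equation}
 \Ecal_\theta(a)=(\Gamma-a)\,p'(a)\,\ell_\theta(p(a))
 \label{eq:E}
\end{equation}
is the transport-assistance elasticity. A \emph{complementary interval} is an interval of positive length on which $S_\theta'>0$, so that both rates grow with $a$. The following is the main theorem of \cite{varshney}.

\begin{theorem}[Single crossing and Pareto boundary]
\label{thm:main}
Fix $\theta>0$. Let $p$ be continuously differentiable and satisfy \eqref{eq:law}, and let $F$ be continuous, strictly increasing, and concave, with $F(0)=0$.
\begin{enumerate}
\item The elasticity $\Ecal_\theta$ decreases strictly on $[0,\Gamma]$.
\item There is a complementary interval exactly when
\begin{equation}
 \Gamma p'(0)\,\ell_\theta(p(0))>1.
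 \label{eq:condition}
\end{equation}
In that case $\Ecal_\theta(a)=1$ has a unique root $a_c$, and $0<a_c<\Gamma$; otherwise set $a_c=0$. In both cases $S_\theta$ increases strictly on $[0,a_c]$ and decreases strictly on $[a_c,\Gamma]$.
\item If $a<a_c$, then $F(a)<F(a_c)$ and $S_\theta(a)<S_\theta(a_c)$.
\item On $[a_c,\Gamma]$ the slow rate is strictly concave, both as a function of $a$ and as a function of the fast rate $F(a)$. The Pareto boundary of $\Ccal$ is
\begin{equation}
 \bigl\{(F(a),S_\theta(a)):a_c\le a\le\Gamma\bigr\}.
 \label{eq:branch}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix~\ref{app:allocation}.
\end{IEEEproof}

The proof makes the same observation twice. The factors of \eqref{eq:E} are nonnegative and nonincreasing, which gives the single crossing. Beyond the crossing, the factors of \eqref{eq:Sprime} are nonnegative and increasing, which gives concavity.

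\begin{corollary}[Minimum coupling]
Under the assumptions of Theorem~\ref{thm:main}, put $\kappa=\Gamma p'(0)$. A complementary interval requires $\kappa>2$. When $p(0)=0$, this inequality guarantees one at every $\theta>0$.
\end{corollary}
\begin{IEEEproof}
Insert part 2 of Theorem~\ref{thm:reliability} into \eqref{eq:condition}.
\end{IEEEproof}

\subsection{Varying the deadline}
\label{sec:deadline}
It remains to follow the crossing point as $\theta$ changes.

\begin{theorem}[Critical deadline]
\label{thm:deadline}
Let $p$ and $F$ be as in Theorem~\ref{thm:main}, with $p_0=p(0)>0$, and put $\kappa=\Gamma p'(0)$.
\begin{enumerate}
\item For $\kappa\le2$, no deadline admits a complementary interval.
\item For $\kappa>2$, the equation $\kappa\ell_\theta(p_0)=1$ has a unique root $\theta_c\in(0,\infty)$, and a complementary interval exists if and only if $\theta<\theta_c$.
\item For $\kappa>2$, the crossing point $a_c(\theta)$ decreases strictly on $(0,\theta_c)$. It tends to $0$ as $\theta\uparrow\theta_c$, and to the unique root $a_*$ of $(\Gamma-a)p'(a)=2$ as $\theta\downarrow0$.
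\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The function $k(a)=(\Gamma-a)p'(a)$ falls continuously and strictly from $\kappa$ to $0$. For fixed $a<\Gamma$, part 4 of Theorem~\ref{thm:reliability} shows that $\theta\mapsto\Ecal_\theta(a)$ is a decreasing bijection from $(0,\infty)$ onto $(0,k(a)/2)$. Taking $a=0$ and using \eqref{eq:condition} proves parts 1 and 2.

Let $\kappa>2$, so that $a_*\in(0,\Gamma)$ exists and is unique. By Theorem~\ref{thm:main}, a point $a\in(0,\Gamma)$ equals $a_c(\theta)$ exactly when $\Ecal_\theta(a)=1$, and then $\theta<\theta_c$. Such a $\theta$ exists exactly when $k(a)>2$. Thus $a_c$ maps $(0,\theta_c)$ onto $(0,a_*)$. If $\theta<\theta'<\theta_c$, then $\Ecal_{\theta'}(a_c(\theta))<1$, so $a_c(\theta')<a_c(\theta)$. A decreasing map of $(0,\theta_c)$ onto $(0,a_*)$ has the stated limits.
\end{IEEEproof}

\section{Comparison of the Arguments}
Table~\ref{tab:compare} lists the steps of the original proof and what replaces each. The three reliability properties, which required three different arguments, now come from one representation. On the allocation side, the only derivative computed is \eqref{eq:Sprime}. In particular, a nondifferentiable $C_f$, which \cite{varshney} addresses in a closing remark on subgradients, needs no separate treatment.

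\begin{table}[t]
\centering
\caption{Steps in the two proofs}
\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.21\columnwidth}>{\raggedright\arraybackslash}p{0.37\columnwidth}>{\raggedright\arraybackslash}p{0.31\columnwidth}@{}}
\toprule
Claim & In \cite{varshney} & Here\\
\midrule
Log-concavity & expansion of $QQ_{pp}-Q_p^2$; Gaussian tail bound & $I_+$ rises, $I_-$ falls\\ \addlinespace
$\ell_\theta\le1/2$ & auxiliary function; Gaussian tail bound & $I_+=I_-$ at $p=0$\\ \addlinespace
$\partial_\theta\ell_\theta<0$ & derivative of the conditional mean arrival time & $\cosh$ rises\\ \addlinespace
Single crossing & three-term formula for $\Ecal_\theta'$ & monotone factors in \eqref{eq:E}\\ \addlinespace
Concavity in $a$ & estimate of $S_\theta''$ & monotone factors in \eqref{eq:Sprime}\\ \addlinespace
Pareto boundary & formula for $(S_\theta\circ F^{-1})''$ & averaging of splits\\
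\bottomrule
\end{tabular}
\end{table}

General theory offers other routes to parts of Theorem~\ref{thm:reliability}. One could extend \eqref{eq:Q} to negative $p$, invoke log-concavity of $\Phi$, and apply to $Q_p$ the theorem that integration preserves log-concavity \cite{bagnoli}. Likewise, monotonicity of $Q_\theta/Q$ in $p$ is an instance of the likelihood-ratio order implying the reversed-hazard-rate order \cite{shaked}. Proposition~\ref{prop:laplace} makes these theorems unnecessary and gives the strict inequalities directly.

\section{Conclusion}
For the deadline-erasure channel with increasing concave transport and fast-rate laws, the transition from complementarity to competition rests on one fact: more drift enlarges the first term of the arrival probability relative to the second. Written as Laplace integrals, the two terms display this fact without estimation. The unique crossing, the concavity of the competitive branch, and the Pareto boundary then follow from the signs and monotonicity of factors already present in the marginal slow rate.

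The argument uses the linearity of the slow rate in the number of tokens. It does not address the LTI-Poisson channel, for which the evidence in \cite{varshney} is numerical.

\begin{thebibliography}{11}
\bibitem{bacheva}
V.~Bacheva, F.~E. Rockwell, J.-B. Salmon, J.~D. Woodson, M.~H. Frank, and A.~D. Stroock, ``A unified framework for hydromechanical signaling can explain transmission of local and long-distance signals in plants,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~122, no.~17, e2422692122, 2025.

\bibitem{varshney}
L.~R. Varshney, ``Fast--slow communication with endogenous transport,'' arXiv:2609.14680, Sep. 2026.

\bibitem{srinivas}
K.~V. Srinivas, A.~W. Eckford, and R.~S. Adve, ``Molecular communication in fluid media: The additive inverse Gaussian noise channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, pp.~4678--4692, 2012.

\bibitem{farsad}
N.~Farsad, Y.~Murin, A.~W. Eckford, and A.~Goldsmith, ``Capacity limits of diffusion-based molecular timing channels with finite particle lifetime,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol.~4, no.~2, pp.~88--106, 2018.

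\bibitem{baricz}
\'A.~Baricz, ``Mills' ratio: Monotonicity patterns and functional inequalities,'' \emph{J. Math. Anal. Appl.}, vol.~340, no.~2, pp.~1362--1370, 2008.

\bibitem{gasull}
A.~Gasull and F.~Utzet, ``Approximating Mills ratio,'' \emph{J. Math. Anal. Appl.}, vol.~420, no.~2, pp.~1832--1853, 2014.

\bibitem{jaeckel}
P.~J\"ackel, ``Let's be rational,'' \emph{Wilmott}, no.~75, pp.~40--53, 2015.

\bibitem{lariviere}
M.~A. Lariviere and E.~L. Porteus, ``Selling to the newsvendor: An analysis of price-only contracts,'' \emph{Manuf. Service Oper. Manag.}, vol.~3, no.~4, pp.~293--305, 2001.

\bibitem{shuster}
J.~J. Shuster, ``On the inverse Gaussian distribution function,'' \emph{J. Amer. Statist. Assoc.}, vol.~63, pp.~1514--1516, 1968.

\bibitem{bagnoli}
M.~Bagnoli and T.~Bergstrom, ``Log-concave probability and its applications,'' \emph{Econ. Theory}, vol.~26, no.~2, pp.~445--469, 2005.

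\bibitem{shaked}
M.~Shaked and J.~G. Shanthikumar, \emph{Stochastic Orders}. New York: Springer, 2007.
\end{thebibliography}

\appendices
\section{Proof of the Reliability Theorem}
\label{app:reliability}
\emph{Parts 1--3.} Part 1 is contained in Proposition~\ref{prop:laplace}. From \eqref{eq:I}, $\partial_pI_+>0>\partial_pI_-$, and $I_+=I_-$ at $p=0$. Hence $1/\ell_\theta(p)=1+I_+/I_-$ has a positive derivative in $p$ and equals $2$ at $p=0$. This proves parts 2 and 3.

\emph{Part 4.} For $p>0$, the sum
\begin{equation*}
 I_++I_-=2\int_0^\infty\cosh(px)\,e^{-(x+x^2)/\theta}\,\dd x
\end{equation*}
has a positive derivative in $p$. Since $\log Q$ is smooth, \eqref{eq:ratiotheta} gives
\begin{equation*}
 \partial_\theta\ell_\theta(p)=\partial_p\,\partial_\theta\log Q
 =\partial_p\,\frac{1}{2\theta(I_++I_-)}<0.
\end{equation*}
As $\theta\to\infty$, monotone convergence gives $I_+\to\infty$ and $I_-\to1/p$, so $\ell_\theta(p)\to0$. As $\theta\downarrow0$, the substitution $x=\theta y$ gives
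\begin{equation*}
 \frac{I_\pm}{\theta}=\int_0^\infty e^{-y+\theta(\pm py-y^2)}\,\dd y\longrightarrow1,
\end{equation*}
the integrand being dominated by $e^{-y+p^2/4}$ for $\theta\le1$. Thus $I_+/I_-\to1$ and $\ell_\theta(p)\to\frac12$.

\section{Proof of the Single-Crossing Theorem}
\label{app:allocation}
We drop the subscript $\theta$.

\emph{Parts 1--3.} In \eqref{eq:E}, the factors $p'(a)$ and $\ell(p(a))$ are continuous, positive, and nonincreasing, by \eqref{eq:law} and parts 2 and 3 of Theorem~\ref{thm:reliability}. The factor $\Gamma-a$ decreases strictly to $0$. So $\Ecal$ decreases continuously and strictly from $\Gamma p'(0)\ell(p(0))$ to $0$. It therefore takes the value $1$ in $(0,\Gamma)$ exactly when \eqref{eq:condition} holds, and then only once. In either case $\Ecal>1$ on $[0,a_c)$ and $\Ecal<1$ on $(a_c,\Gamma]$. By \eqref{eq:Sprime}, $S'$ has the sign of $\Ecal-1$. This proves parts 1 and 2, and part 3 follows because $F$ is strictly increasing.

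\emph{Part 4.} On $[a_c,\Gamma]$, the factor $Q(\theta,p(a))$ in \eqref{eq:Sprime} is positive and increasing, while $1-\Ecal(a)$ is nonnegative and strictly increasing. So $-S'$ increases strictly there, and $S$ is strictly concave. On $[F(a_c),F(\Gamma)]$, the function $S\circ F^{-1}$ is a decreasing, strictly concave function of the injective convex function $F^{-1}$. It is therefore strictly concave too.

Now let $\Ucal=\bigcup_{a_c\le a\le\Gamma}\Rcal(a)$. By part 3, $\Ucal$ contains $\Rcal(a)$ for every $a\in[0,\Gamma]$. It is compact because $F$ and $S$ are continuous. It is convex because both are concave on $[a_c,\Gamma]$, which gives
\begin{equation*}
 \lambda\Rcal(a)+(1-\lambda)\Rcal(a')\subseteq\Rcal\bigl(\lambda a+(1-\lambda)a'\bigr)
\end{equation*}
for $a,a'\in[a_c,\Gamma]$ and $0\le\lambda\le1$. Hence $\Ccal=\Ucal$. Every point of $\Ucal$ lies coordinatewise at or below a point of \eqref{eq:branch}. No two distinct points of \eqref{eq:branch} are comparable, since $F$ rises strictly while $S$ falls strictly. So \eqref{eq:branch} is exactly the Pareto boundary.

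\end{document}
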